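\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\T}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\I}[1]{\smallskip\noindent\textit{#1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{LSQ Stability: A Counting Proof for Heterogeneous Systems with Multiple Dispatchers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a Local Shortest Queue ($LSQ$) policy, each of several dispatchers sends its jobs to the server that it believes to be least loaded. Vargaftik, Keslassy and Orda proved that such a policy is strongly stable if these beliefs have bounded expected error, the load is sub-critical, and the i.i.d.\ arrivals and services and the initial queues have finite second moments. Their proof estimates a Lyapunov drift through two auxiliary policies and four lemmas.

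We prove the same theorem, under the same assumptions, by a single count. Each queue is recorded as a stack of tokens, and a token leaves its stack at the height at which it entered. Adding up these heights gives the result, with no drift computation, auxiliary policy or lemma. The count also recovers the original explicit bounds, sharpens the one on the total backlog, and gives a version for fractional moments.
\end{abstract}

\section{Introduction}

\T{Background.} When many dispatchers share a pool of servers, it is expensive to give all of them the exact queue lengths that join-the-shortest-queue ($JSQ$) requires. The $LSQ$ family of Vargaftik, Keslassy and Orda~\cite{lsq} lets each dispatcher apply $JSQ$ to private estimates. The main result about this family, \cite[Theorem~1]{lsq}, says that a uniform bound on the expected estimation error suffices for strong stability at every sub-critical load. The servers may have different speeds, the estimates may depend on the whole past, and the arrivals and services need only two moments. Our aim is a proof of this result that is as elementary as its statement.

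\T{Related work.} The proof in~\cite{lsq} bounds the drift of the sum of squared queue lengths. The drift contains the arrivals to each individual server, which depend on the state. This dependence is removed by comparing $LSQ$ with $JSQ$, and then $JSQ$ with a weighted random policy. The argument is an instance of the standard drift method for policies that are optimal up to an additive error~\cite{neely}, and that method is the shortest earlier route to the theorem that we know. Goren, Vargaftik and Moses use similar drift arguments for other multi-dispatcher policies~\cite{twf,scd}.

Zhou, Shroff and Wierman~\cite{led}, also by drift methods, obtain positive recurrence and finiteness of all moments for a broader class of routing rules. They assume light tails and a lower bound on the probability of each update, so their result does not contain the theorem considered here. Mendelson and Kuang~\cite{care} study routing by estimated queue lengths at diffusion scale, with one dispatcher.

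The device that we use has a long history in other settings. Heights of balls are central to the analysis of balanced allocations~\cite{abku}, and sums of packet heights serve as potentials in adversarial routing~\cite{akor}. Matching the upward and downward crossings of a level is classical in queueing theory~\cite{brill}. Huang, Moeller, Neely and Krishnamachari~\cite{lifo} bound delays under backpressure by using the fact that a packet keeps its buffer position under last-in-first-out service. Our contribution is to derive the stability of $LSQ$ directly from this fact.

\T{Contributions.} We work in the model of~\cite{lsq}, recalled in Section~\ref{sec:model}.

\I{A counting proof of stability.} We prove \cite[Theorem~1]{lsq} at full strength (Theorem~\ref{thm:main}). Jobs enter near the height of the shortest queue, each server removes jobs near the height of its own queue, and the height removed cannot exceed the height supplied. Section~\ref{sec:proof} contains the entire argument and uses no outside result.

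\I{Refined bounds.} Under the same assumptions, a more careful count recovers the explicit bounds of~\cite{lsq}. In the bound on the total backlog, a product of a load factor and a heterogeneity factor is replaced by a maximum (Proposition~\ref{prop:constants}).

\I{Weaker moment conditions.} Let $0<p\le1$. If the arrivals, services and initial queues have moments of order $1+p$, and the errors have bounded moments of order $p$, then the time-averaged $p$th moments of the queues are bounded (Theorem~\ref{thm:weights}).

\section{System model}\label{sec:model}

There are $m$ dispatchers, indexed by $j$, and $n$ servers, indexed by $i$. All numbers of jobs are non-negative integers.

\T{Time slots.} In each slot $t=0,1,\ldots$, jobs arrive at the dispatchers and are forwarded at once. Service takes place afterwards.

\T{Dispatchers.} Let $a(t)$ be the number of jobs that arrive in slot $t$ at all dispatchers together. These totals are i.i.d., with mean $\lambda$ and finite second moment $\lambda^{(2)}$. They may be divided among the dispatchers in any way. At the start of slot $t$, dispatcher $j$ holds an estimate $\tilde Q_i^j(t)$ of the length of queue $i$, called its local view.

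\T{Servers.} Server $i$ holds $Q_i(t)$ jobs at the start of slot $t$. After receiving its new jobs, it completes $s_i(t)$ jobs, or all of its jobs if it has fewer. For each $i$ the variables $s_i(t)$ are i.i.d., with mean $\mu_i>0$ and finite second moment $\mu_i^{(2)}$. The initial queues satisfy $\E[Q_i(0)^2]<\infty$.

\T{Causality.} Each of $a(t),s_1(t),\ldots,s_n(t)$ is independent of the state at the start of slot $t$, that is, of the collection of all queue lengths and local views at that time.

\T{Admissibility.} The load is sub-critical:
\begin{equation}\label{eq:load}
\epsilon=\sum_{i=1}^n\mu_i-\lambda>0 .
\end{equation}

None of these hypotheses is new. Three of them appear in~\cite{lsq} within the proof: causality, the initial condition and $\mu_i>0$ are used there to reach equations (20), (29) and (30), respectively, in the numbering of the arXiv version. We abbreviate
\[
B=\lambda^{(2)}+\sum_{i=1}^n\mu_i^{(2)},
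\qquad
\gamma=\min\Big\{\frac{\epsilon}{n},\mu_1,\ldots,\mu_n\Big\}>0 .
\]

\section{$LSQ$ load balancing}

We recall the policy, the error condition and the notion of stability from~\cite{lsq}, and then prove the theorem.

\subsection{The $LSQ$ family}

\begin{definition}[Local Shortest Queue]
Under an $LSQ$ policy, dispatcher $j$ sends the jobs that it receives in slot $t$ to a server $i$ that minimizes $\tilde Q_i^j(t)$.
\end{definition}

Ties may be broken at random, as in~\cite{lsq}, or by any other rule.

\subsection{Sufficient stability condition}

Apart from causality, the way in which the views are maintained is subject to one condition.

\begin{assumption}\label{asm:error}
For some constant $C$, we have $\E\big[|Q_i(t)-\tilde Q_i^j(t)|\big]\le C$ for all $i$, $j$ and $t$.
\end{assumption}

\subsection{Stability of $LSQ$}\label{sec:proof}

\begin{definition}[Strong stability]
For a non-negative process $X$, write
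\[
\langle X\rangle=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[X(t)] .
\]
The system is strongly stable if $\langle\sum_iQ_i\rangle<\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, every $LSQ$ policy that satisfies Assumption~\ref{asm:error} is strongly stable, with
\[
\Big\langle\sum_{i=1}^nQ_i\Big\rangle\le\frac{B+mn\lambda C}{\gamma}.
\]
\end{theorem}

\begin{proof}
Record queue $i$ as a stack that starts with $Q_i(0)$ tokens. Push a token whenever a job joins the queue, and pop the top token whenever a job leaves. The \emph{height} of a token is its position $1,2,\ldots$ from the bottom, and it never changes. Let
\[
q(t)=\min_iQ_i(t),
\qquad
Z(t)=\sum_{i,j}\big|Q_i(t)-\tilde Q_i^j(t)\big| .
\]
Consider one slot, and omit the argument $t$.

\I{Pushes.} Suppose that dispatcher $j$ chooses server $i$, and let $k$ be a server with $Q_k=q$. Since $\tilde Q_i^j\le\tilde Q_k^j$,
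\begin{equation}\label{eq:near}
Q_i-q\le(Q_i-\tilde Q_i^j)+(\tilde Q_k^j-Q_k)\le Z .
\end{equation}
So each of the $a$ tokens pushed in this slot has height at most $q+Z+a$.

\I{Pops.} The tokens popped from stack $i$ in this slot have total height at least $s_i(Q_i-s_i)$. Indeed, if $s_i\le Q_i$, then exactly $s_i$ tokens are popped, each from a height above $Q_i-s_i$. Otherwise the bound is negative.

\I{The count.} Every token popped before time $T$ was either pushed before time $T$ or present initially, and the initial tokens have total height at most $\sum_iQ_i(0)^2$. Hence, on every sample path,
\begin{equation}\label{eq:count}
\sum_{t<T}\sum_i s_i(t)\big(Q_i(t)-s_i(t)\big)
\le\sum_iQ_i(0)^2+\sum_{t<T}a(t)\big(q(t)+Z(t)+a(t)\big).
\end{equation}
Take expectations, using causality and $\E[Z(t)]\le mnC$. All terms are finite because $\E[Q_i(t)]\le\E[Q_i(0)]+\lambda t$, so we may rearrange:
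\begin{equation}\label{eq:mean}
\sum_{t<T}\E\Big[\sum_i\mu_iQ_i(t)-\lambda q(t)\Big]
\le\sum_i\E[Q_i(0)^2]+T(B+mn\lambda C).
\end{equation}
By \eqref{eq:load} and $Q_i\ge q\ge0$, the expression in brackets on the left is
\begin{equation}\label{eq:split}
\epsilon q+\sum_i\mu_i(Q_i-q)\;\ge\;\gamma nq+\gamma\sum_i(Q_i-q)\;=\;\gamma\sum_iQ_i .
\end{equation}
Divide \eqref{eq:mean} by $\gamma T$ and let $T\to\infty$.
\end{proof}

The stacks are only a record of the sample path. The servers may go on serving their actual jobs in FIFO order.

\section{Refined stability bounds}

Theorem~\ref{thm:main} is now proved. This section draws two further conclusions from the same count.

\subsection{Sharper constants}

Above, all tokens pushed in a slot were given the same estimate, as were all tokens popped from one stack. Taking them in order halves $B$. Let $\mu=\sum_i\mu_i$ and $D_*=B/2+mn\lambda C$.

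\begin{proposition}\label{prop:constants}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:three}
\Big\langle\sum_iQ_i\Big\rangle\le\frac{D_*}{\gamma},
\qquad
\Big\langle\sum_i\mu_iQ_i\Big\rangle\le\frac{\mu D_*}{\epsilon},
\qquad
\Big\langle\sum_i\mu_i(Q_i-q)\Big\rangle\le D_* .
\end{equation}
\end{proposition}

\begin{proof}
The $r$th token pushed in a slot has height at most $q+Z+r$. The $r$th of the $s_i$ service opportunities at server $i$ either pops a token of height at least $Q_i-r+1$, or finds the stack empty, in which case $Q_i-r+1\le0$. Summing over $r$ gives \eqref{eq:count} with $a^2$ replaced by $(a^2+a)/2$ and $s_i^2$ replaced by $(s_i^2-s_i)/2$. The means of these terms add up to $(B-\epsilon)/2\le B/2$. Thus \eqref{eq:mean} holds with $D_*$ in place of $B+mn\lambda C$, and so
\[
\langle W\rangle\le D_*,\qquad\text{where}\quad W=\epsilon q+\sum_i\mu_i(Q_i-q).
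\]
The first bound follows from \eqref{eq:split}, and the third from $q\ge0$. For the second, $\epsilon\le\mu$ gives $\sum_i\mu_iQ_i=\mu q+\sum_i\mu_i(Q_i-q)\le\mu W/\epsilon$.
\end{proof}

The second bound in \eqref{eq:three} is exactly \cite[Eq.~(29)]{lsq}. The first implies \cite[Eq.~(31)]{lsq}, because
\[
\frac1\gamma=\max\Big\{\frac n\epsilon,\frac1{\min_i\mu_i}\Big\}\le\frac{\mu}{\epsilon\min_i\mu_i},
\]
and the right-hand side is the factor that multiplies $D_*$ there. The third bounds the imbalance between the queues with no factor $1/\epsilon$. It is a first-moment form of the state-space collapse that Eryilmaz and Srikant~\cite{es} establish for $JSQ$.

\subsection{Weaker moment conditions}

Since a token keeps its height, it also keeps any function of its height. Let $f:[0,\infty)\to[0,\infty)$ be non-decreasing, with $f(0)=0$ and $f(x+y)\le f(x)+f(y)$. An example is $f(x)=x^p$ with $0<p\le1$.

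\begin{theorem}\label{thm:weights}
Consider an $LSQ$ policy in the model of Section~\ref{sec:model}. Keep the means $\lambda$ and $\mu_i$ finite, but replace the second-moment conditions by $\E[Xf(X)]<\infty$ for $X=a(0)$, $s_i(0)$ and $Q_i(0)$, for all $i$. Suppose that $\E\big[f(|Q_i(t)-\tilde Q_i^j(t)|)\big]\le C_f$ for all $i$, $j$ and $t$. Then
\[
\gamma\Big\langle\sum_if(Q_i)\Big\rangle
\le\E\big[a(0)f(a(0))\big]+\sum_i\E\big[s_i(0)f(s_i(0))\big]+mn\lambda C_f .
\]
\end{theorem}

\begin{proof}
Give a token of height $h$ the weight $f(h)$. A pushed token weighs at most $f(q)+f(Z)+f(a)$. If $s_i\le Q_i$, each of the $s_i$ tokens popped from stack $i$ weighs at least $f(Q_i-s_i)\ge f(Q_i)-f(s_i)$. Otherwise $f(Q_i)-f(s_i)\le0$. Omitting the argument $t$, the count becomes
\[
\sum_{t<T}\sum_is_i\big(f(Q_i)-f(s_i)\big)
\le\sum_iQ_i(0)f(Q_i(0))+\sum_{t<T}a\big(f(q)+f(Z)+f(a)\big).
\]
Here $\E[f(Z)]\le mnC_f$. Also, $f(Q_i(t))\le f(Q_i(0))+\sum_{\tau<t}f(a(\tau))$ is integrable, since $f(x)\le xf(x)$ for integers $x\ge0$. Take expectations as in \eqref{eq:mean}, apply \eqref{eq:split} to the numbers $f(Q_i)\ge f(q)\ge0$, divide by $T$, and let $T\to\infty$.
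\end{proof}

\section{Discussion}

\T{What is removed.} The drift proof squares the queue recursion, estimates the resulting terms, compares the routing decisions with those of benchmark policies, and telescopes the second moments of the queues. The count needs only a bound on where a token enters and a bound on where it leaves. The number of jobs routed to a particular server never appears. Its dependence on the state, which is the obstacle that the auxiliary policies of~\cite{lsq} are introduced to overcome, therefore never arises. Second moments of the queues are used only at time $0$.

\T{What is shared.} A stack of $Q$ tokens has total height $Q(Q+1)/2$. Inequality \eqref{eq:count} is thus a combinatorial counterpart of a summed quadratic drift inequality, which explains why the constants in Proposition~\ref{prop:constants} match those of~\cite{lsq}. The line \eqref{eq:near} is a per-job form of \cite[Lemma~2]{lsq}.

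\T{What the policy must satisfy.} In the proof of Theorem~\ref{thm:main}, the routing rule enters only through \eqref{eq:near}. A dispatcher may therefore split a batch among several locally shortest queues, and the division of arrivals among the dispatchers may depend on the state. We also do not use two other conditions in the model of~\cite{lsq}: independence between the services of different servers, and a positive arrival probability at every dispatcher.

\section{Conclusion}

In the sub-critical, finite-variance model of~\cite{lsq}, the strong stability of $LSQ$ with bounded expected errors follows from the fact that a token leaves a stack at the height at which it entered. One count gives the theorem. Ordering the tokens within a slot gives bounds at least as good as the original ones, and weighting them gives fractional moments under weaker assumptions.

\end{document}
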